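# Almost Every Agent Blocks: Tight Locality Bounds for Stable Matching with Shared Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang and Chatterjee showed that, with shared randomness, constantly many distributed rounds suffice to make the expected fraction of blocking *pairs* an arbitrarily small constant. We determine what is possible when one counts *agents*.

For all large $n$ and all $1\le T\le n^{1/60}$, we construct a distribution over regular instances with at most $n$ agents. On it, every $T$-round $\mathsf{LOCAL}$ algorithm leaves disjoint blocking pairs covering an expected $1-n^{-\Omega(1/T)}$ fraction of the agents, even with unlimited shared randomness. After constantly many rounds, all but a polynomially small fraction of the agents can therefore be rematched simultaneously to partners they strictly prefer.

For $T\ge24$, the bound is optimal up to the constant in the exponent. In particular, leaving only an expected $\varepsilon$ fraction of the agents in blocking pairs takes $\Theta(\log n/\varepsilon)$ rounds for $n^{-1/70}\le\varepsilon\le1/2$, with or without shared randomness. For the original measure, which counts pairs, we also prove an $\Omega(1/\varepsilon^2)$ lower bound restricted to proposal processes.

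## 1 Introduction

In the *stable marriage* problem [GS62], the agents are the vertices of a bipartite graph $G=(Y\cup X,E)$. The men $Y$ and the women $X$ rank their neighbors strictly, and everyone prefers any neighbor to being alone. An edge *blocks* a matching $M$ if both endpoints prefer it to their situation in $M$. A matching with no blocking pair always exists, but finding one takes $\Omega(n)$ rounds when $G$ is also the communication network [FKPS10].

**Almost stable matching.** Tolerating some instability makes the problem much easier. Floréen, Kaski, Polishchuk, and Suomela [FKPS10] reach $\varepsilon|M|$ blocking pairs in $O(\Delta^2/\varepsilon)$ rounds, where $\Delta$ is the maximum degree. Ostrovsky and Rosenbaum [OR15] reach $\varepsilon|E|$ blocking pairs, for constant $\varepsilon$, in polylogarithmically many rounds, and in $O(1)$ rounds on almost-regular graphs. Chang and Chatterjee [CC26] reach $\varepsilon|E|$ in expectation on all bipartite graphs, using $O(\varepsilon^{-4}\log(1/\varepsilon))$ rounds and $O(\log(1/\varepsilon))$ shared random bits.

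When degrees are large, $\varepsilon|E|$ blocking pairs can touch every agent. The analysis of [CC26] charges part of its error to exceptional agents, namely frozen women and unmatched men. It also writes off the *near* blocking pairs, in which one endpoint improves only slightly, and these may occur everywhere. This raises a question:

> *Can a fast algorithm with shared randomness confine the blocking pairs to a small fraction of the agents?*

### 1.1 New Results

We show that it cannot, and we determine the tradeoff with the number of rounds. For a matching $M$, define:

- $\mathsf{ba}(M)$, the fraction of agents that belong to a blocking pair;
- $\rho(M)$, the largest fraction of agents covered by pairwise disjoint blocking pairs.

Clearly $\rho(M)\le\mathsf{ba}(M)$. By Kőnig's theorem, $\rho(M)/2$ is the smallest fraction of agents that meets every blocking pair. We prove the lower bound for $\rho$ and the upper bound for $\mathsf{ba}$.

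**Theorem 1 (Lower bound with shared randomness).** *There are absolute constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every integer $1\le T\le n^{1/60}$, there is a regular bipartite graph with at most $n$ vertices and a distribution over its preference lists such that the output $M$ of every $T$-round $\mathsf{LOCAL}$ algorithm with unlimited shared randomness satisfies*

$$\mathbb E[\rho(M)]\ge 1-n^{-c/T}\qquad\text{and}\qquad \Pr\big[\rho(M)\ge 1-n^{-c/T}\big]\ge \tfrac9{10}.$$

For fixed $\varepsilon$, the theorem applies to the algorithm of [CC26] with $T=O(1)$. On our instances, at most an $\varepsilon$ fraction of the pairs block its output in expectation. Yet only an expected $n^{-\Omega(1)}$ fraction of the agents avoid all blocking pairs.

A standard low-diameter decomposition matches the lower bound.

**Theorem 2 (Upper bound without shared randomness).** *For $24\le T\le n$, there is a $T$-round $\mathsf{LOCAL}$ algorithm with private randomness such that, on every instance with at most $n$ agents, each agent avoids all blocking pairs with probability at least $n^{-40/T}$.*

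For $24\le T\le n^{1/60}$, the best worst-case guarantee on the expected fraction of nonblocking agents is thus $n^{-\Theta(1/T)}$.

**Corollary 3 (Round complexity).** *Let $n$ be sufficiently large and $n^{-1/70}\le\varepsilon\le1/2$. On instances with at most $n$ agents, each of the guarantees $\mathbb E[\mathsf{ba}(M)]\le\varepsilon$ and $\mathbb E[\rho(M)]\le\varepsilon$ has $\mathsf{LOCAL}$ complexity $\Theta(\log n/\varepsilon)$, with or without shared randomness.*

Section 6 extends the lower bound to the *far* blocking pairs of [CC26], and to equilibrium payoffs in weighted markets of degree four.

Chang and Chatterjee also ask whether their own guarantee can be achieved in a number of rounds nearly linear in $1/\varepsilon$. We do not settle this for arbitrary algorithms. We do rule it out for their proposal framework.

An *$\varepsilon$-proposal process* is a sequence of matchings $\varnothing=M_0,M_1,\dots,M_T$ such that, for each $t<T$:

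1. No woman is worse off in $M_{t+1}$ than in $M_t$.
2. The man of every edge in $M_{t+1}\setminus M_t$ is unmatched in $M_t$.
3. At most $\varepsilon|E|$ pairs are *skipped*. A pair $(m,w)$ is skipped if $m$ is matched in $M_{t+1}$ but prefers $w$, and $w$ prefers $m$ to her situation in $M_t$.

**Theorem 4 (Lower bound for proposal processes).** *For every $0<\varepsilon\le10^{-3}$, there is a complete bipartite instance on which every $\varepsilon$-proposal process ending with at most $\varepsilon|E|$ blocking pairs has $T>10^{-6}/\varepsilon^2$.*

### 1.2 Additional Related Work

Counting blocking agents is an established measure of instability; Chen, Hermelin, Sorge, and Yedidsion [CHSY18] study it for stable roommates. Kipnis and Patt-Shamir [KP09] count a pair only if both endpoints improve substantially. The algorithm of [OR15] achieves stability in that sense after a small fraction of the agents is removed. Our results show that this allowance for small improvements is necessary for constant round complexity.

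The path instance of [FKPS10] gives an $\Omega(1/\varepsilon)$ bound for the problems in Corollary 3. The closest earlier bounds that grow with $n$ concern ordinary matchings: $\Omega(\sqrt{\log n/\log\log n})$ for constant-factor approximation [KMW16], and $\Omega(\sqrt{\log n})$ for maximal matching [KS25]. Constant-factor approximation is possible in $o(\log n)$ rounds [Dav26], so it cannot account for a logarithmic bound. To our knowledge, no logarithmic lower bound with shared randomness was known for either of our measures at constant $\varepsilon$.

The closest technique is that of Göös and Suomela [GS14], who use expanders to prove an $\Omega(\log n)$ bound for approximating bipartite vertex cover. Their randomized argument relies on independent private coins. Stretching edges to gain a factor $1/\varepsilon$ appears, for example, in the work of Chang and Li [CL23]. Tradeoffs of the form $n^{1/T}$ for graph decompositions go back to Linial and Saks [LS93]. Theorem 2 is a direct application of the random shifts of Miller, Peng, and Xu [MPX13]; see also [EN16].

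Viewing a match as a trade at a price is classical [SS71, CK81]. The new ingredient here is that preference lists can hide the origin of the price scale, so that shared randomness cannot coordinate prices.

### 1.3 Roadmap

Section 2 fixes the model and the tools, and Section 3 outlines the argument. Section 4 proves Theorem 1. Section 5 proves Theorem 2 and Corollary 3. Section 6 gives the two extensions, and Section 7 lists open questions. Appendix A proves Theorem 4.

## 2 Preliminaries

**The model.** In the $\mathsf{LOCAL}$ model, neighbors exchange unbounded messages in synchronous rounds. Each agent starts with its identifier, its side, its preference list, and the bound $n$. It outputs a partner or $\bot$, and the outputs must form a matching.

In the lower bound, the agents may also know the whole graph and all random bits. We use only one property: once the random bits are fixed, an agent's output after $T$ rounds is determined by the preference lists within distance $T$.

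**Expanders.** Marcus, Spielman, and Srivastava obtain the following graphs from $K_{d,d}$ by repeated 2-lifts.

**Lemma 2.1 (Ramanujan graphs [MSS15]).** *For all integers $d\ge3$ and $j\ge0$, there is a simple $d$-regular bipartite graph with $d2^j$ vertices per side whose second largest adjacency eigenvalue is at most $2\sqrt{d-1}$.*

We use two standard consequences of this eigenvalue bound [HLW06].

- **(E1)** If two sets on opposite sides have no edge between them, one of them contains at most a $2/\sqrt d$ fraction of its side.
- **(E2)** If $d=3$ and the graph has $N$ vertices in total, every vertex set $S$ has at least $(3-2\sqrt2)|S|(N-|S|)/N\ge |S|(N-|S|)/(6N)$ outgoing edges.

**Labels.** For a prime $q$, give the pair $((x,y),(x',y'))\in\mathbb F_q^2\times\mathbb F_q^2$ the *label* $xx'+y+y'$, read as an integer in $\{0,\dots,q-1\}$. The next lemma is the usual point–line incidence estimate; see [Vin11].

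**Lemma 2.2 (Label mixing).** *For all $P,Q\subseteq\mathbb F_q^2$, each label appears on at least $|P||Q|/q-\sqrt{q|P||Q|}$ pairs of $P\times Q$. In particular, every label appears if $|P|,|Q|>q^{3/2}$.*

*Proof.* Let $H$ be the 0/1 matrix of one label. Its row and column sums equal $q$. Two distinct rows share one nonzero column if their first coordinates differ, and none otherwise. Hence $HH^{\mathsf T}=qI+J-D$, where $J$ is the all-ones matrix and $D$ is block diagonal with all-ones blocks.

Since $D$ is positive semidefinite, $H$ has norm at most $\sqrt q$ on vectors with sum zero. Splitting the indicator vectors of $P$ and $Q$ into constant and sum-zero parts gives the bound. ∎

## 3 Technical Overview

**Hidden prices.** Each edge of our instance has an integer price. Men prefer high prices and women prefer low prices. The agents receive only the resulting rankings.

Adding the same integer to all prices in a region leaves the rankings inside it unchanged, and we make such shifts almost equally likely. An agent can choose a partner, but cannot tell the price of that choice. Two distant agents therefore rarely end up at the same price, whatever random bits they share.

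**Different prices create blocking pairs.** Suppose a man is matched below a price $s$ and a woman is matched above it. An edge of price $s$ between them blocks.

We start from a base graph and replace each node by a large cluster of agents. Lemma 2.2 supplies an edge of every intermediate price between any two large subsets of adjacent clusters. If the base graph expands, large sets of low-priced men and high-priced women then span many disjoint blocking pairs.

**Sorting.** Sort both sides by price and cut each into $h$ equal groups. Since no single price is common, the men of group $i$ have lower prices than the women of group $i+2$. On a strong expander, these two groups have an almost perfect matching of blocking pairs. Together, these matchings cover a $1-O(1/h)$ fraction of the agents. Keeping most clusters more than $2T$ hops apart requires $h^{O(T)}$ agents, which gives the stated tradeoff.

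When $T=\Omega(\log n)$, we instead stretch the edges of a cubic expander and make a single cut at the median price.

## 4 The Lower Bound With Shared Randomness

We describe the construction for an arbitrary base graph in Section 4.1 and analyze it in Section 4.2. We choose the base graph in Section 4.3.

### 4.1 The Construction

Let $\Gamma$ be a simple regular bipartite graph with sides $U$ and $V$, each of size $B$. We call its vertices *nodes*. Set $K=2B^2$, choose a prime $q\in[2K,4K]$, and write

$$\nu=Bq^2,\qquad \eta=q^{-1/2}\le\frac1{2B}.$$

**The graph.** Replace each node by a *cluster*, which is a copy of $\mathbb F_q^2$. Clusters over $U$ consist of men, and clusters over $V$ consist of women. Join the clusters of adjacent nodes completely. The resulting graph $G$ is regular, has $\nu$ agents per side, and has

$$2\nu\le128B^5 \tag{1}$$

agents in total.

**The preferences.** Choose independent uniform *thresholds*

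$$t_u\in\{1,\dots,K\}\quad(u\in U),\qquad t_v\in\{K+1,\dots,2K\}\quad(v\in V).$$

A pair with label $j$ between the clusters of $u$ and $v$ has *price*

$$\min\{t_u+j,\;t_v\}.$$

Men rank their pairs by decreasing price, and women by increasing price. Ties are broken by a fixed order on the agents.

**Prices of agents.** Given a matching $M$, let $\pi(a)$ be the price of the edge of $M$ containing agent $a$. If $a$ is unmatched, let $\pi(a)$ be the threshold of its cluster. Every man over $u$ then has price at least $t_u$, and every woman over $v$ has price at most $t_v$.

### 4.2 Analysis of the Construction

Let $\omega$ be the largest fraction of the men that share one price. Let $\sigma$ be the fraction of ordered pairs $(u,u')\in U^2$ at distance at most $2T+2$ in $\Gamma$. The diagonal pairs give $\sigma\ge1/B$.

The next lemma is the only place where locality is used.

**Lemma 4.1 (No common price).** *For every $T$-round algorithm with shared randomness, $\mathbb E[\omega^2]\le2\sigma$.*

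*Proof.* Consider men $m,m'$ over nodes $u,u'$ at distance greater than $2T+2$. Let $D,D'$ be the balls of radius $T+1$ around these nodes in $\Gamma$. They are disjoint.

An agent's list depends only on the thresholds of its own node and of adjacent nodes. Hence the lists within distance $T$ of $m$ depend only on thresholds in $D$. These lists do not change when the same integer is added to every threshold in $D$. The same statements hold for $m'$ and $D'$.

Fix all random bits of the algorithm and all thresholds outside $D$. This fixes $\pi(m')$. The thresholds in $D$ are uniform on a box of $K^{|D|}$ integer points. Partition the box into lines parallel to the all-ones vector.

Along a line, the output of $m$ stays the same, so $\pi(m)$ increases by one at each step. At most one point of each line therefore has $\pi(m)=\pi(m')$. The last point of a line has some coordinate at its maximum, so there are at most $|D|K^{|D|-1}$ lines. Thus

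$$\Pr[\pi(m)=\pi(m')]\le\frac{|D|}K\le\frac1B\le\sigma.$$

Now choose $m,m'$ independently and uniformly. Their nodes are within distance $2T+2$ with probability $\sigma$, so their prices agree with probability at most $2\sigma$. Conditioned on the instance and the output, their prices agree with probability at least $\omega^2$. ∎

The next two lemmas hold for every choice of thresholds and every matching. List the men as $m_1,\dots,m_\nu$ and the women as $w_1,\dots,w_\nu$, both in nondecreasing order of price.

**Lemma 4.2 (Sorted prices).** *If $j-i\ge2\omega\nu$, then $\pi(w_j)\ge\pi(m_i)+2$.*

*Proof.* Extend $M$ to a bijection from men to women by pairing the unmatched agents arbitrarily. Matched partners have equal prices. Unmatched men have price at most $K$, and unmatched women have price greater than $K$. The bijection never decreases the price, so $\pi(w_j)\ge\pi(m_j)$.

There are more than $2\omega\nu$ men among $m_i,\dots,m_j$, so they have at least three distinct integer prices. Hence $\pi(m_j)\ge\pi(m_i)+2$. ∎

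**Lemma 4.3 (Nonblocking sets).** *Let $j-i\ge2\omega\nu$. Suppose $P'\subseteq\{m_1,\dots,m_i\}$ and $Q'\subseteq\{w_j,\dots,w_\nu\}$ have no blocking pair between them. Then there are sets $A\subseteq U$ and $A'\subseteq V$, with no edge of $\Gamma$ between them, such that*

$$\frac{|P'|}\nu\le\frac{|A|}B+\eta,\qquad \frac{|Q'|}\nu\le\frac{|A'|}B+\eta.$$

*Proof.* Let $A$ consist of the nodes whose clusters contain more than $q^{3/2}=\eta q^2$ members of $P'$. Define $A'$ from $Q'$ in the same way. The two inequalities follow immediately.

Put $s=\pi(m_i)+1$. By Lemma 4.2, all prices in $P'$ are below $s$ and all prices in $Q'$ are above $s$.

Suppose $u\in A$ and $v\in A'$ are adjacent. Then $t_u<s<t_v$, so $s-t_u\in\{1,\dots,q-1\}$. By Lemma 2.2, some man of $P'$ over $u$ and some woman of $Q'$ over $v$ form a pair with label $s-t_u$. Its price is $s$, so both strictly prefer it to their situation in $M$. This pair blocks, a contradiction. ∎

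We combine this with Kőnig's theorem in the following form. For a set $P$ of men and a set $Q$ of women, the maximum number of disjoint blocking pairs between them is

$$|P|+|Q|-\max\big(|P'|+|Q'|\big), \tag{2}$$

where the maximum is over $P'\subseteq P$ and $Q'\subseteq Q$ with no blocking pair between them.

### 4.3 Choosing the Base Graph

We begin with few rounds.

**Lemma 4.4 (Strong expanders).** *Let $T\ge1$, and let $h\ge64$ be a power of two. There is a base graph giving at most $h^{128T}$ agents for which every $T$-round algorithm satisfies*

$$\Pr[\rho(M)\ge1-4/h]\ge1-1/h.$$

*Proof.* Take $\Gamma$ from Lemma 2.1 with $d=4h^4$ and $B=d^{2T+3}$. Since $d\le h^5$ and $2T+3\le5T$, inequality (1) bounds the number of agents by $128h^{125T}\le h^{128T}$.

Every node of $U$ within distance $2T+2$ of $u\in U$ is the end of a walk of length exactly $2T+2$ from $u$. Hence $\sigma\le d^{2T+2}/B=1/d$. Lemma 4.1 and Markov's inequality give

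$$\Pr\Big[\omega>\frac1{2h}\Big]\le8h^2\sigma\le\frac2{h^2}\le\frac1h.$$

Assume $\omega\le1/(2h)$. Split the sorted men into consecutive groups $P_1,\dots,P_h$ of size $\nu/h$, and the sorted women likewise into $Q_1,\dots,Q_h$.

Suppose $P'\subseteq P_i$ and $Q'\subseteq Q_{i+2}$ have no blocking pair between them. Lemma 4.3 applies because a whole group separates their indices. By (E1), one of the two sets has size at most $(h^{-2}+\eta)\nu\le2\nu/h^2$. The other has size at most $\nu/h$.

By (2), there are at least $(1/h-2/h^2)\nu$ disjoint blocking pairs between $P_i$ and $Q_{i+2}$. These collections use disjoint sets of agents for $i=1,\dots,h-2$. Therefore

$$\rho(M)\ge(h-2)\Big(\frac1h-\frac2{h^2}\Big)\ge1-\frac4h. \qquad ∎$$

For many rounds, we stretch an expander while keeping it regular.

**Lemma 4.5 (Stretched expanders).** *For integers $L\ge3$ and $\lambda\ge1$, there is a 4-regular base graph with $B=3\cdot16^L(1+6\lambda)$ and the following properties.*

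1. *If $1\le T\le\lambda L$, then $\sigma\le4^{-L}$.*
2. *If $A\subseteq U$ and $A'\subseteq V$ both have size at least $B/4$ and have no edge between them, then $|A|+|A'|\le\big(1-\frac1{1400\lambda}\big)B$.*

*Proof.* Let $F_0$ be a cubic graph from Lemma 2.1 with $N=3\cdot16^L$ vertices in total. A *diamond* is $K_4$ minus an edge, and its *tips* are its two vertices of degree two.

Replace each edge of $F_0$ by a chain of $\lambda$ diamonds. Join consecutive diamonds by an edge between tips, and join the two outer tips to the original endpoints. The resulting graph $F$ is cubic and has $N(1+6\lambda)=B$ vertices. Crossing a chain takes $3\lambda+1$ steps.

Let $U$ and $V$ be copies of $V(F)$. Join $u\in U$ to $v\in V$ when they are equal or adjacent in $F$. This defines a 4-regular graph $\Gamma$, whose distances are at least the corresponding distances in $F$.

*Property 1.* Assign half the vertices of each chain to each of its endpoints, and assign every original vertex to itself. Each original vertex then owns $1+6\lambda$ vertices.

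A shortest path of length at most $2T+2\le4\lambda L$ crosses at most $4L/3$ whole chains. The owners of its ends are thus within distance $4L/3+2\le2L$ in $F_0$. A ball of radius $2L$ in a cubic graph has at most $3\cdot4^L$ vertices. Hence $\sigma\le3\cdot4^L/N=4^{-L}$.

*Property 2.* Viewed in $F$, the sets $A,A'$ are disjoint and nonadjacent. Let $Z$ consist of the remaining vertices, and suppose $|Z|<N/200$.

Call an edge of $F_0$ *spoiled* if its chain or one of its endpoints meets $Z$. At most $3|Z|$ edges are spoiled. An unspoiled chain together with its endpoints is connected, so it lies entirely in $A$ or entirely in $A'$.

Let $S$ be the set of original vertices in $A$. At most $3|S|/2$ unspoiled chains lie in $A$, so

$$\frac B4\le|A|\le(1+6\lambda)|S|+12\lambda|Z|\le(1+6\lambda)|S|+\frac B{100}.$$

Thus $|S|\ge N/5$. The same argument for $A'$ gives $|S|\le4N/5$.

By (E2), at least $2N/75$ edges of $F_0$ leave $S$, and all of them are spoiled. This contradicts $3|Z|<3N/200$. Hence $|Z|\ge N/200\ge B/(1400\lambda)$. ∎

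**Lemma 4.6 (Median cut).** *For the base graph of Lemma 4.5, every matching satisfies*

$$\rho(M)\ge\frac1{1400\lambda}-2\omega-2\eta.$$

*Proof.* We may assume $\omega<1/2$. Since $\nu$ is even, $(1/2-\omega)\nu$ is an integer. Let $P$ be the first $(1/2-\omega)\nu$ men, and let $Q$ be the last $(1/2-\omega)\nu$ women.

Suppose $P'\subseteq P$ and $Q'\subseteq Q$ have no blocking pair between them. Take $A,A'$ from Lemma 4.3. If both have size at least $B/4$, then Lemma 4.5 gives

$$\frac{|P'|+|Q'|}\nu\le1-\frac1{1400\lambda}+2\eta.$$

Otherwise the left side is at most $1/4+\eta+1/2$, so the same inequality holds. Now apply (2) with $|P|+|Q|=(1-2\omega)\nu$. ∎

**Proof of Theorem 1.** Put $x=n^{1/(128T)}$.

*Case 1: $x\ge100$.* Let $h$ be the largest power of two not exceeding $x$. Then $h\ge64$, and Lemma 4.4 gives an instance with at most $n$ agents. With probability at least $63/64$ we have $\rho(M)\ge1-4/h$, and $\mathbb E[\rho(M)]\ge1-5/h$. Both claims follow from

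$$\frac5h\le\frac{10}x\le x^{-1/2}=n^{-1/(256T)}.$$

*Case 2: $x<100$.* Here $\log_2n<851T$. Apply Lemma 4.5 with

$$L=\Big\lfloor\frac{\log_2n}{26}\Big\rfloor,\qquad\lambda=\Big\lceil\frac TL\Big\rceil.$$

Since $L<33T$, we have $\lambda\le34T/L$. For large $n$ we also have $\lambda\le T\le n^{1/60}\le2^{L/2}$. Consequently $B\le21\cdot2^{9L/2}\le2^{5L}$, and (1) gives at most $2^{26L}\le n$ agents.

By Lemmas 4.1 and 4.5,

$$\mathbb E[2\omega+2\eta]\le2\sqrt{2\sigma}+\frac1B\le4\cdot2^{-L}.$$

The probability that $2\omega+2\eta$ exceeds $1/(2800\lambda)$ is therefore at most $11200\cdot2^{-L/2}$. This is below $1/10$ for large $n$. By Lemma 4.6, with probability at least $9/10$,

$$\rho(M)\ge\frac1{2800\lambda}=\Omega\Big(\frac{\log n}T\Big).$$

Since $1-n^{-c/T}\le c\ln n/T$, both claims hold for a sufficiently small absolute constant $c$. ∎

## 5 A Matching Upper Bound

We cluster the graph using the random shifts of [MPX13] and solve each cluster exactly.

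**Proof of Theorem 2.** Set $R=\lfloor T/4\rfloor$ and $\beta=3\ln n/R$. Note that $R\ge6$ and $R\ge T/5$.

Each agent $u$ draws an independent exponential variable $\xi_u$ of rate $\beta$. Each agent $v$ joins the cluster of the agent $u$ maximizing

$$\min\{\xi_u,R\}-\operatorname{dist}(u,v),$$

with ties broken by identifier. The chosen center is within distance $R$ of $v$. In $4R$ rounds, every agent can therefore learn its whole cluster and compute the man-optimal stable matching of the induced instance. An agent whose neighbors all lie in its own cluster belongs to no blocking pair.

Fix $v$, and first ignore the cap $R$. For every real $z$,

$$\Pr[\xi_u>z+2]\ge e^{-2\beta}\Pr[\xi_u>z].$$

Conditioning on the other variables shows that $u$ wins at $v$ by a margin greater than two with at least $e^{-2\beta}$ times the probability that $u$ wins. Summing over $u$, the winner has such a margin with probability at least $e^{-2\beta}=n^{-6/R}$. In that event it also wins at every neighbor of $v$.

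The cap affects some variable with probability at most $ne^{-\beta R}=n^{-2}$. Thus $v$ avoids all blocking pairs with probability at least

$$n^{-6/R}-n^{-2}\ge n^{-6/R}\Big(1-\frac1n\Big)\ge n^{-8/R}\ge n^{-40/T}.$$

The middle inequality uses $1-1/n\ge e^{-2/n}$ and $R\le n$. ∎

**Proof of Corollary 3.** Theorem 2 with $T=\lceil40\ln n/\varepsilon\rceil$ gives $\mathbb E[\rho(M)]\le\mathbb E[\mathsf{ba}(M)]\le\varepsilon$.

Conversely, suppose $T\ge1$ rounds achieve $\mathbb E[\rho(M)]\le\varepsilon$. If $T>n^{1/60}$, then $T\ge\ln n/\varepsilon$ for large $n$. Otherwise Theorem 1 gives $c\ln n/T\le-\ln(1-\varepsilon)\le2\varepsilon$. ∎

## 6 Two Extensions

**Far blocking pairs.** Given a parameter $k$, Chang and Chatterjee call a blocking pair *far* if each endpoint $a$ improves by more than $\deg(a)/k$ ranks. The following corollary shows that confining only these pairs to a small fraction of the agents already takes $\Omega(\log k)$ rounds.

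**Corollary 6.1.** *Let $k\ge n_0$ and $1\le T\le k^{1/60}$. There are distributions over arbitrarily large regular instances on which every $T$-round algorithm with shared randomness leaves disjoint far blocking pairs covering an expected fraction of at least $1-k^{-c/T}$ of the agents.*

*Proof.* Take independent disjoint copies of the instance of Theorem 1 with $n=k$. All degrees are below $k$, so every blocking pair is far. Apply the theorem to each copy. ∎

**Assignment games.** In the assignment game [SS71], the edges of a bipartite graph have weights, known to their endpoints. An outcome consists of a matching and payoffs $y\ge0$. Matched partners divide the weight of their edge, and unmatched agents receive zero. An edge blocks if its weight exceeds the sum of its endpoints' payoffs.

Here payoffs take the place of the clusters, and constant degree suffices.

**Corollary 6.2.** *Let $n$ be sufficiently large and $\log_2 n\le T\le n^{1/60}$. There is a distribution over 4-regular assignment games, with at most $n$ agents and integer weights in $[1,n]$, on which every $T$-round algorithm with shared randomness leaves disjoint blocking edges covering an expected $\Omega(\log n/T)$ fraction of the agents.*

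*Proof.* Use the graph $\Gamma$ from Case 2 of Theorem 1, with one agent per node and weight $t_v-t_u$ on edge $uv$. Define $\pi(u)=t_u+y_u$ and $\pi(v)=t_v-y_v$. Matched partners have equal prices, unmatched agents have their thresholds as prices, and $uv$ blocks exactly when $\pi(u)<\pi(v)$.

Weights are invariant under common shifts of the thresholds, so the proof of Lemma 4.1 applies unchanged. Prices may now be real. The proof of Lemma 4.2, with $\nu=B$, still gives $\pi(w_j)>\pi(m_i)$ whenever $j-i\ge2\omega\nu$.

Lemma 4.3 therefore holds with $A=P'$, $A'=Q'$, and $\eta=0$. Lemma 4.6 and the calculation in Case 2 complete the proof. ∎

## 7 Conclusions and Open Questions

Shared randomness gives constant-round algorithms when instability is measured by the fraction of blocking pairs. When it is measured by the fraction of blocking agents, the complexity for a constant fraction is $\Theta(\log n)$, even on regular graphs. Two questions remain.

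**What is the exact dependence on the degree?** Applying Corollary 3 with $n=\Delta$ gives an $\Omega(\log\Delta/\varepsilon)$ bound for $\varepsilon\ge\Delta^{-1/70}$. Can $O(\log\Delta/\varepsilon)$ rounds guarantee $\mathbb E[\mathsf{ba}(M)]\le\varepsilon$ when $n$ is unrestricted?

**Is the original problem nearly linear in $1/\varepsilon$?** Theorem 4 concerns only proposal processes. It leaves open whether another method achieves the guarantee of [CC26] on all bipartite graphs in $\varepsilon^{-1}\operatorname{polylog}(1/\varepsilon)$ rounds.

## AI Disclosure

This manuscript and its proofs were produced by an AI system. They have not been independently refereed.

## A Lower Bound for Proposal Processes

We first check that Theorem 4 applies to the algorithm of [CC26]. Take one step to be one guarded proposal round. Conditions 1 and 2 hold by construction.

In the notation of that paper, $k$ is the number of quantiles, $F$ is the set of edges at frozen women, and $Z$ is the set of deleted residual edges. Consider a skipped pair $(m,w)$. Either $w$ lies in the same quantile of $m$ as his partner, or the edge was deleted before the current step. In the latter case, the edge lies in $F\cup Z$ or $w$ rejected $m$. If she rejected him and still prefers him, he lies in the same quantile as her partner.

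Every step therefore skips at most $2|E|/k+|F|+|Z|$ pairs. Suppose the parameters make both this quantity and the number of blocking pairs at most $\varepsilon|E|$ in expectation. By Markov's inequality, some execution keeps both at most $3\varepsilon|E|$. Theorem 4 with parameter $3\varepsilon$ then forces $\Omega(1/\varepsilon^2)$ proposal rounds.

**Proof of Theorem 4.** Choose a prime $q\ge4/\varepsilon^2$ and put $\nu=q^2$. Take one copy of $\mathbb F_q^2$ as the men and another as the women. Remove any $s=\lceil4\varepsilon\nu\rceil\le5\varepsilon\nu$ women, and join the two sides completely.

The *depth* of a pair is its label divided by $q$. Men prefer smaller depth and women prefer larger depth, with ties broken arbitrarily.

Let $P$ be a set of men, $Q$ a set of women, and $0\le a<b\le1$. At least $(b-a)q-1$ labels have depth in $(a,b)$. Summing Lemma 2.2 over them, the number of pairs in $P\times Q$ with depth in $(a,b)$ is at least

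$$(b-a)|P||Q|-\frac{\nu^2}q-\frac{\nu^2}{\sqrt q}\;\ge\;(b-a)|P||Q|-\varepsilon\nu^2. \tag{3}$$

Consider an $\varepsilon$-proposal process with $T\le10^{-6}/\varepsilon^2$. Let $h_t$ be the least $h\ge0$ such that at most $\nu/4$ edges of $M_t$ have depth greater than $h$.

*One step.* Let $Q$ be a nonempty set of women who are unmatched in $M_t$ or matched at depth at most $a$. We claim that

$$h_{t+1}\le a+\frac{8\varepsilon\nu}{|Q|}. \tag{4}$$

If $h_{t+1}>a$, more than $\nu/4$ men are matched in $M_{t+1}$ at depth at least $h_{t+1}$. Every pair between these men and $Q$ with depth in $(a,h_{t+1})$ is skipped. Condition 3 and (3) give $(h_{t+1}-a)\,\nu|Q|/4\le2\varepsilon\nu^2$, which proves (4).

*While many women are unmatched.* If $M_t$ leaves at least $128\varepsilon\nu$ women unmatched, then (4) with $a=0$ gives $h_{t+1}\le1/16$. Let $t_0$ be the first time at which fewer women are unmatched, or $T$ if there is no such time. Then $h_{t_0}\le1/16$.

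*Afterwards.* By Condition 1, the number of unmatched women never increases. Each step from time $t_0$ on therefore starts with at most $133\varepsilon\nu$ unmatched men. By Condition 2, it creates at most that many new edges.

Put $\tau=\lfloor1/(532\varepsilon)\rfloor$. For $t\ge t_0$ and $0\le i\le\tau$ with $t+i<T$, at most $\nu/2$ edges of $M_{t+i}$ have depth greater than $h_t$. At least $\nu/2-s\ge\nu/3$ women are then unmatched or matched at depth at most $h_t$. By (4), $h_{t+i+1}\le h_t+24\varepsilon$. Hence

$$h_T\le\frac1{16}+24\varepsilon\Big\lceil\frac T{\tau+1}\Big\rceil\le\frac1{16}+24\varepsilon(532\varepsilon T+1)\le\frac18.$$

*The final matching.* At least $s\ge4\varepsilon\nu$ men are unmatched in $M_T$. At least $3\nu/4-s\ge0.7\nu$ women are unmatched or matched at depth at most $1/8$. Every pair between these two sets with depth in $(1/8,1)$ blocks. By (3), the number of blocking pairs is at least

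$$\frac78\cdot4\varepsilon\nu\cdot0.7\nu-\varepsilon\nu^2>\varepsilon\nu^2\ge\varepsilon|E|. \qquad ∎$$
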